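# Loss-based posteriors that never undercover are exactly Bayesian

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a likelihood is replaced by an exponentiated loss, credible sets need not have their stated probability. Monahan and Boos (1992) proposed to judge such a posterior by its coverage under every prior, and suggested that only the likelihood of a statistic can meet this standard. We prove this for finite, continuous losses, from a much weaker hypothesis. If the highest posterior density region at a *single* level has *at least* nominal coverage under every prior, then the update is exact Bayesian conditioning on a statistic. In particular, tempering never makes a posterior safe. The same conclusion holds for equal-tailed intervals for a single coordinate under any one of four side conditions, and a counterexample shows that some such condition is needed. In non-parametric models, the only valid updates for quantile regression and propensity score regression ignore the data. Asymptotically, the sharp variance bound for a valid update is the largest sandwich variance compatible with the parameter value.

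*Key words:* General Bayesian updating; Gibbs posterior; Validity by coverage; Model misspecification; Learning rate

## 1 Introduction

A standard Bayesian analysis comes with a finite-sample guarantee. If the parameter is drawn from the prior and the data from the model, a 95% credible set contains the parameter with probability 0.95. The guarantee requires a correct likelihood, and many methods have been designed to avoid specifying one. They include the Gibbs posterior (Zhang, 2006; Bissiri et al., 2016), Bayesian empirical likelihood (Lazar, 2003), and Dirichlet process posteriors for loss minimizers (Lyddon et al., 2019; Luo et al., 2021). Their uncertainty is usually calibrated by resampling or by matching a large-sample variance (Syring and Martin, 2019; Frazier et al., 2023; Tanaka, 2026).

Luo et al. (2021) ask whether such non-standard posteriors make valid probability statements in finite samples. They adopt the criterion of Monahan and Boos (1992), under which credible sets must have nominal coverage for every absolutely continuous prior, and they examine it by simulation. The likelihood of any statistic, sufficient or not, satisfies the criterion. Monahan and Boos suggested that nothing else does. Even if that is so, most users would accept coverage of *at least* 95%, and it is natural to hope that a small enough learning rate will deliver it. Conservative coverage of this kind is also a stated aim for surrogate likelihoods in simulation-based inference (Hermans et al., 2022; Delaunoy et al., 2022).

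We show that this relaxation gains nothing. The paper makes three contributions.

- We prove that conservative coverage of the highest posterior density (HPD) region, at one level and for all priors, characterizes the likelihoods of statistics (Theorem 1). No moment or differentiability conditions are needed.
- We give the corresponding results for equal-tailed intervals for one coordinate (Theorem 2), together with a counterexample that limits them (Proposition 1). These include the converse to the uniformity check used by Monahan and Boos and by Luo et al.
- We determine the cost of validity under misspecification. In finite samples it excludes all learning for common regression targets (Theorem 3). In large samples it forces the worst-case sandwich variance, and this bound is sharp (Theorem 4).

The closest earlier results concern a fixed prior. Modrák et al. (2023) show that posteriors given a statistic pass simulation-based calibration, that some other incorrect posteriors also pass, and that a test quantity built from the true posterior detects every error. Cockayne et al. (2022) study strong and weak calibration of general learning procedures. For a binary outcome, Gneiting and Ranjan (2013) show that a uniform randomized probability integral transform is equivalent to conditional calibration. This is the two-point case of our problem when coverage is exact at all levels. McAlinn and Takanashi (2026) characterize the losses whose update is Bayesian under *some* sampling model, a question that does not involve coverage. We know of no earlier result that derives Bayesian conditioning from a coverage inequality or from a single level.

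Section 2 defines validity, and Section 3 states the finite-sample results. Section 4 gives the asymptotic bound, followed by examples in Section 5 and a discussion in Section 6. Proofs are in the Supplementary Material.

## 2 Validity of loss-based updating

### 2.1 Loss-based posteriors and true likelihoods

Let $X$ denote the data, together with any auxiliary randomization, and let $P_\theta$ be its distribution. For a loss $\ell$, put $L(\theta)=\exp\{-\ell(X,\theta)\}$. The loss-based posterior under a prior density $\pi$ is

$$\widetilde\pi(\theta\mid X)=\frac{L(\theta)\pi(\theta)}{\int L(t)\pi(t)\,dt}.\tag{1}$$

The loss need not be a sum over observations. It absorbs the learning rate, which may depend on the data but not on $\pi$.

**Assumption 1.** The set $\Theta\subseteq\mathbb R^p$ is open, and $\theta\mapsto P_\theta$ is continuous in total variation. The loss $\ell(x,\theta)$ is finite, measurable in $x$ and continuous in $\theta$.

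This assumption is in force throughout. By a *prior* we mean a bounded density that vanishes outside a compact subset of $\Theta$.

**Definition 1.** Let $\mathcal T$ be the $\sigma$-field generated by all the ratios $L(\theta')/L(\theta)$. We call $L$ a *true likelihood* if, for all $\theta,\theta'$ and all $E\in\mathcal T$,

$$P_{\theta'}(E)=\mathbb E_\theta\left[\mathbb 1_E\,L(\theta')/L(\theta)\right].\tag{2}$$

We call $L$ *pairwise true* if, for each pair $\theta,\theta'$, (2) holds for the events determined by the single ratio $L(\theta')/L(\theta)$.

Fix $\theta_0$ and consider the statistic $T=L(\cdot)/L(\theta_0)$. Condition (2) says that the law of $T$ under $P_\theta$ has density $T(\theta)$ with respect to its law under $P_{\theta_0}$. For a true likelihood, (1) is therefore the conditional density of $\theta$ given $T$, whatever the prior.

### 2.2 Conservative and exact coverage

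Fix $0<\kappa<1$. The HPD region at level $1-\kappa$ consists of those $\theta$ for which

$$\int \mathbb 1\{\widetilde\pi(t\mid X)>\widetilde\pi(\theta\mid X)\}\,\widetilde\pi(t\mid X)\,dt\le1-\kappa .$$

Ties are included in the region, which can only increase its coverage. Write $\psi(\theta)$ for the first coordinate of $\theta$, and let

$$H=\int\mathbb 1\{\psi(t)\le\psi(\theta)\}\,\widetilde\pi(t\mid X)\,dt .$$

The equal-tailed interval covers $\psi(\theta)$ when $\kappa/2<H<1-\kappa/2$. For either kind of set, *coverage* is the probability of covering when $\theta\sim\pi$ and $X\sim P_\theta$.

**Definition 2.** For a given kind of credible set, $L$ is *conservative* at level $1-\kappa$ if coverage is at least $1-\kappa$ for every prior. It is *exact* at that level if coverage equals $1-\kappa$ for every prior.

A true likelihood is conservative for HPD regions and exact for equal-tailed intervals, at every level.

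## 3 Characterizing the valid updates

### 3.1 Highest posterior density regions

**Theorem 1.** *Fix any $\kappa\in(0,1)$. Then $L$ is conservative for HPD regions at level $1-\kappa$ if and only if it is a true likelihood.*

An update of the form (1) is thus either exact conditioning on a statistic, or it undercovers at every level for some prior. For example, take $L(\theta)=f_\theta(X)^\eta$, where $f_\theta>0$ is the correct density and $0<\eta<1$. Jensen's inequality gives $\mathbb E_\theta[L(\theta')/L(\theta)]<1$ whenever $P_\theta\ne P_{\theta'}$, contradicting (2). A tempered posterior therefore undercovers for some prior even when the model is correct.

### 3.2 Equal-tailed intervals

An equal-tailed interval uses only one ordering of the parameter space, so its coverage carries less information.

**Theorem 2.** *Suppose that $L$ is conservative for equal-tailed intervals at one level $1-\kappa$. Then $L$ is pairwise true. It is a true likelihood if, in addition, any one of the following holds.*

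*(a) For all $\theta,\theta'$, $\sup_x|\ell(x,\theta)-\ell(x,\theta')|<\infty$.*

*(b) The functions $\ell(x,\cdot)$ are polynomials of bounded degree, and $\mathbb E_\theta[\{L(\theta')/L(\theta)\}^N]<\infty$ for all $\theta,\theta'$ and $N\ge1$.*

*(c) Coverage is exact at level $1-\kappa$, $\Theta$ is convex, each $\ell(x,\cdot)$ is locally Lipschitz, and the $P_\theta$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ such that $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\mu)$.*

*(d) Coverage is exact at infinitely many levels.*

With bounded covariates and a bounded learning rate, (a) covers the check and Huber losses, and (b) covers squared loss with sub-Gaussian errors. Part (c) covers every convex or continuously differentiable loss in a regular model. There, exact 95% intervals for one coordinate force the entire joint posterior to be Bayesian. Part (d) shows that $H$ is uniform under every prior if and only if $L$ is the likelihood of a statistic.

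The pairwise statement rests on a conservation law. Under two-point priors, a suitably weighted excess coverage integrates to zero over the prior log-odds, so a surplus for one prior implies a deficit for another. The passage from pairs to the full likelihood does need a side condition.

**Proposition 1.** *For each $\kappa\in(0,1)$ there are a model and a loss satisfying Assumption 1 for which $L$ is exact for equal-tailed intervals at level $1-\kappa$, but is not a true likelihood.*

### 3.3 Targets in non-parametric models

Now let $X$ consist of $Z_1,\dots,Z_n$, drawn independently from $F\in\mathcal F$, and an independent randomizing variable. The target is a functional $\theta(F)$. A *submodel* is a family $\{F_\theta\}\subseteq\mathcal F$, indexed by an open subset of $\Theta$ and continuous in total variation, with $\theta(F_\theta)=\theta$. We call $L$ *conservative over $\mathcal F$* if it is conservative in every submodel. This describes an analyst who knows the prior for $\theta$ but does not know which submodel generates the data.

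An arbitrarily small neighbourhood of one distribution $F_0$ is already very restrictive. For $0<\delta<1$, let

$$\mathcal F_\delta=\Big\{F:\ dF=f\,dF_0,\ \textstyle\int f\,dF_0=1,\ \|f-1\|_\infty<\delta\Big\}.$$

**Theorem 3.** *For $F\in\mathcal F_\delta$, let $\theta(F)$ be the unique root in $\Theta$ of $\int\mathbf U(z,\theta)\,dF(z)=0$. Assume that the $p$ components of $\mathbf U(\cdot,\theta)$ are linearly independent in $L^1(F_0)$ and continuous in $\theta$ in that space. Suppose that $L$ is conservative over $\mathcal F_\delta$ at one level, for either kind of credible set.*

*Let $\theta,\theta'\in\theta(\mathcal F_\delta)$. If the constant function $1$ is not in the linear span of the components of $\mathbf U(\cdot,\theta)$ and $\mathbf U(\cdot,\theta')$, then $L(\theta)=L(\theta')$ almost surely.*

## 4 Asymptotic results

We next allow a coverage deficit that vanishes as $n$ grows. Take $p=1$ and consider equal-tailed intervals at a fixed level. A sequence $L_n$ is *asymptotically conservative* if the infimum of its coverage over submodels and priors has lower limit at least $1-\kappa$.

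**Assumption 2.** Through every $F\in\mathcal F$ there passes a submodel that is differentiable in quadratic mean at $F$, with Fisher information $1/V(F)\in(0,\infty)$.

For a loss minimizer in a non-parametric model, the least favourable submodel gives the sandwich variance $V=\mathcal I/\mathcal J^2$. Here $\mathcal I$ is the variance of the derivative of the loss and $\mathcal J$ is the curvature of the expected loss. Define

$$\overline V(\theta)=\sup\{V(F):F\in\mathcal F,\ \theta(F)=\theta\}.$$

We say that $L_n$ has *limiting variance* $v\in(0,\infty)$ at $F$ if, with $\theta=\theta(F)$, there is a $\tau\ge0$ such that, under $F$ and for every $h\in\mathbb R$,

$$\log\frac{L_n(\theta+h/\sqrt n)}{L_n(\theta)}\xrightarrow{d}\mathcal N\Big(-\frac{h^2}{2v},\,h^2\tau^2\Big).\tag{3}$$

This follows from the usual quadratic expansion that leads to a posterior variance of $v/n$.

**Theorem 4.** *Let Assumption 2 hold.*

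*(i) If $L_n$ is asymptotically conservative and satisfies (3) at $F$, then $\tau^2=1/v$ and $v\ge\overline V(\theta(F))$.*

*(ii) Suppose that $V$ is bounded, and that there are estimators $\hat\theta_n,\hat V_n$ with the following property. Along every sequence $F_n\in\mathcal F$ with $V(F_n)\to V_0$, we have $\sqrt n\{\hat\theta_n-\theta(F_n)\}\xrightarrow{d}\mathcal N(0,V_0)$ and $\hat V_n\to V_0$ in probability. Let $v:\mathbb R\to(0,\infty)$ be bounded and uniformly continuous, with $\inf_F\{v(\theta(F))-V(F)\}>0$. Then there is a sequence $L_n$, with limiting variance $v(\theta(F))$ at every $F$, whose coverage tends to the nominal value uniformly over submodels, priors and levels.*

For a Gibbs posterior with the usual expansion and a learning rate tending to $\eta>0$ under $F$, (3) holds with $1/v=\eta\mathcal J$ and $\tau^2=\eta^2\mathcal I$. The equation $\tau^2=1/v$ then forces $v=\mathcal I/\mathcal J^2=V(F)$, which gives the following.

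**Corollary 1.** *If $V(F)<\overline V(\theta(F))$, no such Gibbs posterior is asymptotically conservative, whatever the value of $\eta$.*

## 5 Examples

The first three examples concern procedures considered by Luo et al. (2021).

### 5.1 Example 1: Quantile regression

For the $\gamma$-quantile, $\mathbf U=x\{\mathbb 1(y\le x^\top\theta)-\gamma\}$. Suppose that under $F_0$ the covariate vector is integrable and lies in no proper subspace, and that $y$ has a positive conditional density on $\mathbb R$.

If $\alpha^\top\mathbf U(\cdot,\theta)+\beta^\top\mathbf U(\cdot,\theta')=1$, then taking $y$ very small gives $(1-\gamma)(\alpha+\beta)^\top x=1$. Taking $y$ very large gives $-\gamma(\alpha+\beta)^\top x=1$. These are incompatible, so Theorem 3 applies to every pair. The only conservative update on $\theta(\mathcal F_\delta)$ returns the prior.

### 5.2 Example 2: Propensity score regression

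Let $x=(d,1,e)$, where $d$ is a binary treatment and $e$ is a known propensity score, and let $\mathbf U=x(y-x^\top\theta)$. Suppose that second moments are finite, both treatments occur, the law of $e$ has no atoms, and $y$ is almost surely non-degenerate given $x$.

If $\alpha^\top\mathbf U(\cdot,\theta)+\beta^\top\mathbf U(\cdot,\theta')=1$, the coefficient of $y$ must vanish, leaving $(\alpha^\top x)\,x^\top(\theta'-\theta)=1$. For fixed $d$ both factors are affine in $e$, so both are constant in $e$. Theorem 3 therefore applies whenever $\theta$ and $\theta'$ differ in the coefficient of $e$.

The proof of Theorem 3 shows that $\theta(\mathcal F_\delta)$ is open, so any other pair can be joined through a third point. Again, the only conservative update returns the prior.

### 5.3 Example 3: Variance matching for a mean

The coverage deficit can be total. For squared loss, matching the flat-prior Gibbs variance to a multiple of the Bayesian bootstrap variance gives

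$$L(\theta)=\exp\{-\eta\, n(\theta-\bar Z)^2/(2S^2)\},$$

where $S^2$ is the sample variance and $\eta$ is a constant.

**Proposition 2.** *Let $\mathcal F$ contain all normal distributions. For every $n\ge2$, $\eta>0$ and $\kappa\in(0,1)$, the infimum over submodels and priors of the coverage of the equal-tailed interval is zero.*

### 5.4 Example 4: A bounded mean

The span condition in Theorem 3 cannot be dropped. Let $Z_i\in[0,1]$ have mean $\theta\in(0,1)$, so that $\mathbf U=z-\theta$, and let the $W_i$ be independent uniform variables. Then $\sum_i\mathbb 1(W_i\le Z_i)$ is binomial with parameters $(n,\theta)$ under every $F$. Its likelihood is therefore true in every submodel. Its limiting variance is $\theta(1-\theta)$, the largest variance of a distribution on $[0,1]$ with mean $\theta$, in agreement with Theorem 4.

## 6 Discussion

We have shown that a loss-based update whose HPD regions never undercover must be conditioning on a statistic. Validity can be obtained by discarding data or by adding noise, but not by flattening a likelihood. In a non-parametric model it is incompatible with adaptation to the unknown sandwich variance.

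The quantifier over all priors is essential. For a fixed smooth prior, a Bernstein–von Mises theorem with the sandwich variance gives asymptotically nominal coverage, and the simulations of Luo et al. (2021) are consistent with this. The priors in our proofs are concentrated near finitely many points, and Theorems 1–3 do not quantify the deficit. Procedures tuned to one prior also lie outside the form (1).

Two questions remain. We have not treated losses that take the value $+\infty$, as the empirical likelihood loss does. We also do not know whether exactness in Theorem 2(c) can be weakened to conservativeness.

---

# Supplementary Material

## A Notation and two lemmas

Fix a set $J=\{\theta_1,\dots,\theta_k\}$ with $k\ge2$, and write $L_j=L(\theta_j)$, $P_j=P_{\theta_j}$ and $\mathbb E_j=\mathbb E_{\theta_j}$. Let $\mathcal T_J$ be generated by the ratios $L_j/L_l$. For weights $w\in[0,\infty)^k$, put $|w|=\sum_jw_j$ and

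$$m_j=w_jL_j,\qquad A_j=\sum_{l\le j}m_l,\qquad B_j=\sum_{l>j}m_l,\qquad M=\sum_lm_l .$$

Let $a=\kappa/2$, $b=1-a$ and $c=\log(b/a)$, and define

$$K(A,B)=\min(aA,bB)-\min(bA,aB),\qquad g(S)=\sin(\pi S)\sinh\{c(S-\tfrac12)\}.$$

Then $K(B,A)=-K(A,B)$ and $|K|\le\min(A,B)$. Also $K>0$ when $A>B>0$, and $K=-(b-a)A$ when $bA\le aB$.

For $s\in\mathbb C^k$ with $\sum_js_j=1$, put

$$S_j=s_1+\dots+s_j,\qquad L^s=\prod_jL_j^{s_j},\qquad\Psi_j(s)=\mathbb E_j[L^s/L_j].$$

If every $\operatorname{Re}s_j\ge0$, then $|L^s|\le\sum_j(\operatorname{Re}s_j)L_j$.

The functions $\Psi_j$ and $\Psi_l$ are the Laplace transforms of the vector $(\log(L_r/L_j))_{r\ne j}$ under $P_j$ and under $(L_j/L_l)P_l$. Uniqueness of Laplace transforms gives the following fact.

**(U)** If $\Psi_j=\Psi_l<\infty$ on a non-empty relatively open set of real $s$, then (2) holds for $\theta_j,\theta_l$ and all $E\in\mathcal T_J$.

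For a function $f$ of $w$, let $f^\circ(w)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}f(w_I)$, where $w_I$ is $w$ with the coordinates outside $I$ set to zero. If $f$ is affine, then $f^\circ=0$. When every $\operatorname{Re}s_j>0$, define

$$\Lambda_sf=\int_{(0,\infty)^{k-1}}f^\circ(w_1,\dots,w_{k-1},1)\prod_{j<k}w_j^{-s_j-1}\,dw_j,\qquad\Gamma_s=\prod_j\Gamma(-s_j)\ne0 .$$

**Lemma 1.** *With the convention $0/0=0$,*

$$\Lambda_s\Big(\frac{m_jm_l}{M}\Big)=s_js_l\,\Gamma_sL^s\quad(j\ne l),\qquad\Lambda_sK(A_j,B_j)=-\frac{2\sqrt{ab}}{\pi}\,g(S_j)\,\Gamma_sL^s\quad(1\le j<k).$$

*In each case the integral of the modulus is at most $C_s\sum_rL_r$, where $C_s$ does not depend on $L$.*

*Proof.* Suppose that $f(w)=\int_0^\infty F(tw)t^{-2}dt$. The substitution $u=t(w_1,\dots,w_{k-1},1)$ and the constraint $\sum s_j=1$ give

$$\Lambda_sf=\int_{(0,\infty)^k}F^\circ(u)\prod_ju_j^{-s_j-1}\,du_j,$$

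provided that the right side converges absolutely. If $F=\prod_jF_j(u_j)$, then $F^\circ=\prod_j\{F_j(u_j)-F_j(0)\}$. For $0<\operatorname{Re}z<1$ we have the absolutely convergent integrals

$$\int_0^\infty(e^{-\lambda u}-1)u^{-z-1}du=\Gamma(-z)\lambda^z\quad(\operatorname{Re}\lambda\ge0),\qquad\int_0^\infty\lambda ue^{-\lambda u}u^{-z-1}du=-z\Gamma(-z)\lambda^z\quad(\lambda>0).$$

The choice $F=m_jm_le^{-M}$ gives $f=m_jm_l/M$ and proves the first formula.

For real non-zero $\gamma_r$, the choice $F(w)=(2/\pi)(1-\cos\gamma^\top w)$ gives $f=|\gamma^\top w|$. Writing the cosine as a sum of two exponentials, we obtain

$$\Lambda_s|\gamma^\top w|=-\frac2\pi\,\Gamma_s\prod_r|\gamma_r|^{s_r}\,\cos\Big(\frac\pi2\sum_rs_r\operatorname{sign}\gamma_r\Big).$$

If exactly the first $j$ of the $\gamma_r$ are positive, the cosine equals $\sin\pi S_j$. Up to a linear function, $K(A,B)=\tfrac12(|bA-aB|-|aA-bB|)$. The second formula follows because $b^Sa^{1-S}-a^Sb^{1-S}=2\sqrt{ab}\,\sinh\{c(S-\tfrac12)\}$.

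Finally, rescaling each $u_r$ by $L_r$ bounds the absolute integrals by $C_s|L^s|\le C_s\sum_rL_r$. ∎

Put $q(y)=K(e^{-y/2},e^{y/2})$ and $\varphi(y)=\int_{-\infty}^yq$, so that $K(A,B)=\sqrt{AB}\,q(\log(B/A))$. The function $q$ is odd and is positive for $y<0$. Hence $\varphi$ is even and $0<\varphi(y)\le2e^{-|y|/2}$. For $|y|\ge c$ we have $\varphi(y)=2(b-a)e^{-|y|/2}$. The Fourier transform $\hat\varphi$ is analytic near the real line and $\hat\varphi(0)>0$, so its real zeros are isolated.

**Lemma 2.** *Let $Q_1,Q_2$ be probability measures on $[-\infty,\infty]$. Suppose that, for all real $t$,*

$$\int e^{y/2}q(t+y)\,Q_1(dy)-\int e^{-y/2}q(t+y)\,Q_2(dy)\ge0,\tag{4}$$

*where the bounded integrands are extended continuously to $y=\pm\infty$. Then $Q_2(dy)=e^yQ_1(dy)$ on $\mathbb R$.*

*Proof.* With the same convention at $\pm\infty$, define

$$G_1(t)=\int e^{y/2}\varphi(t+y)\,Q_1(dy),\qquad G_2(t)=\int e^{-y/2}\varphi(t+y)\,Q_2(dy).$$

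Then $0\le G_1\le2e^{-t/2}$ and $0\le G_2\le2e^{t/2}$. By (4), $G_1-G_2$ is non-decreasing. Its limit at $-\infty$ is at least zero and its limit at $+\infty$ is at most zero. Hence $G_1=G_2\le2e^{-|t|/2}$.

An atom of $Q_1$ at $+\infty$ would add a positive multiple of $e^{-t/2}$ to $G_1$, which this bound excludes. Likewise $Q_2$ has no atom at $-\infty$. The other two possible atoms at infinity contribute nothing.

By Tonelli's theorem and the integrability of $G_1=G_2$, the measures $e^{y/2}Q_1$ and $e^{-y/2}Q_2$ on $\mathbb R$ are finite. Since $G_1=G_2$, their Fourier transforms agree wherever $\hat\varphi\ne0$, and hence everywhere. The two measures are therefore equal. ∎

## B Proof of Theorem 1

Sufficiency was noted in Section 2. For necessity, put $h=1-\kappa$ and fix $J$. For non-zero $\alpha,\beta\in[0,\infty)^k$, write

$$A=\sum_j\alpha_jL_j,\qquad B=\sum_j\beta_jL_j,\qquad\mathbb E_\alpha=\sum_j\alpha_j\mathbb E_j .$$

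*Step 1: a prior that dictates the HPD ordering.* Fix an integer $R$. For $r=1,\dots,2R$, spread mass $w_{jr}$ uniformly over the cube $\theta_j+\varepsilon^{2R+1-r}[1,2]^p$, where $w_{jr}=\alpha_j/R$ for $r\le R$ and $w_{jr}=\beta_j/R$ for $r>R$. Call $r$ the rank of the cube. For small $\varepsilon$ the cubes are disjoint, and dividing by $|\alpha|+|\beta|$ gives a prior.

Fix $X$. For small $\varepsilon$, the posterior density on every cube of positive mass exceeds that on all cubes of higher rank. A point in a cube of rank $r$ can then be covered only if the cubes of lower rank have total posterior mass at most $h$. As $\varepsilon\to0$, this mass tends to

$$u_r=\frac{(r-1)A/R}{A+B}\quad(r\le R),\qquad u_r=\frac{A+(r-R-1)B/R}{A+B}\quad(r>R).$$

Conservativeness, continuity in total variation and the reverse Fatou lemma give

$$h(|\alpha|+|\beta|)\le\sum_{j,r}w_{jr}P_j(u_r\le h).$$

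As $R\to\infty$, the right side tends to

$$\mathbb E_\alpha\min\Big\{1,\frac{h(A+B)}A\Big\}+\mathbb E_\beta\frac{(hB-\kappa A)_+}{B}.$$

Subtracting $h|\alpha|$ from the first term and $h|\beta|$ from the second, we obtain

$$\mathbb E_\alpha\frac{\min(\kappa A,hB)}{A}\ge\mathbb E_\beta\frac{\min(\kappa A,hB)}{B}.$$

*Step 2: the inequality is an equality.* Replace $\alpha$ by $\alpha/\kappa$ and $\beta$ by $\beta/h$. This removes $\kappa$ and $h$ from the inequality. Exchanging $\alpha$ and $\beta$ then reverses it, so

$$\mathbb E_\alpha\min(1,B/A)=\mathbb E_\beta\min(1,A/B).$$

For genuine densities this is the acceptance ratio identity of Bennett (1976). Take $\beta$ to be $t$ times the $j$th unit vector, divide by $t$, and let $t\downarrow0$. Monotone convergence gives

$$\mathbb E_\alpha[L_j/A]=1\quad\text{for all }j\text{ and all }\alpha\ne0.\tag{5}$$

Thus the data-averaged posterior equals the prior, as in the check of Geweke (2004), for every prior on $J$. In particular $\mathbb E_l[L_j/L_l]=1$ for all $j,l$.

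*Step 3: inversion.* Put $\alpha=w$ in (5) and multiply by $w_j$. Since $w_j=w_j\sum_l\mathbb E_j[m_l/M]$, we get

$$\sum_{l\ne j}\Big\{\mathbb E_l\Big[\frac1{L_l}\frac{m_jm_l}M\Big]-\mathbb E_j\Big[\frac1{L_j}\frac{m_jm_l}M\Big]\Big\}=0\quad\text{for all }w\in[0,\infty)^k.$$

Apply $\Lambda_s$. The bound in Lemma 1 and the integrability of the ratios justify Fubini's theorem. The result is

$$s_j\Gamma_s\sum_ls_l\{\Psi_l(s)-\Psi_j(s)\}=0 .$$

Hence $\Psi_j(s)=\sum_ls_l\Psi_l(s)$, which does not depend on $j$. By (U), (2) holds on $\mathcal T_J$ for all pairs in $J$. As $J$ ranges over the finite sets containing $\theta$ and $\theta'$, the union of the $\mathcal T_J$ is an algebra that generates $\mathcal T$. So (2) holds on $\mathcal T$. ∎

## C Proof of Theorem 2

In this section $\psi(\theta_1)<\dots<\psi(\theta_k)$. To show that $L$ is a true likelihood, it is enough to prove (2) on $\mathcal T_J$ for adjacent points of every such $J$. Indeed, (2) is symmetric and transitive in the pair of points. Any two points with different values of $\psi$ belong to a countable dense set on which $\psi$ is injective, and by continuity the ratios on this set generate $\mathcal T$. Two points with the same value of $\psi$ are joined through a third.

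### C.1 The coverage identity and the pairwise statement

Spread prior mass $w_j/|w|$ uniformly over $\theta_j+\varepsilon[0,1]^p$. At $\theta=\theta_j+\varepsilon u$ we have $H\to(A_{j-1}+u_1m_j)/M$ as $\varepsilon\to0$. For this limit, with $u_1$ uniform and $0<h<1$,

$$m_jP(H\le h\mid j,X)=\min(A_j,hM)-\min(A_{j-1},hM).$$

Also $\min(A_j,hM)-hA_j=\min\{(1-h)A_j,hB_j\}$. Subtract the case $h=a$ from the case $h=b$. By Assumption 1, the coverage tends to $1-\kappa+D(w)/|w|$, where

$$D(w)=\sum_{j=1}^k\mathbb E_j\Big[\frac{K(A_j,B_j)-K(A_{j-1},B_{j-1})}{L_j}\Big].\tag{6}$$

Conservativeness therefore gives $D\ge0$, and exactness gives $D=0$.

For $k=2$ and $w=(e^{-t/2},e^{t/2})$, (6) is the left side of (4), with $Q_j$ the law of $\log(L_2/L_1)$ under $P_j$. Lemma 2 proves the pairwise statement for points with different values of $\psi$. The relation $Q_2=e^yQ_1$ is preserved under weak limits, so by Assumption 1 it holds for all pairs.

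In particular $\mathbb E_j[L_l/L_j]=1$. Define

$$\sigma_j(Y)=\mathbb E_j[Y/L_j]-\mathbb E_{j+1}[Y/L_{j+1}].$$

Then $\sigma_j(L_l)=0$ for all $l$. Since $K(0,M)=K(M,0)=0$, (6) becomes

$$D(w)=\sum_{j=1}^{k-1}\sigma_j\big(K(A_j,B_j)\big).\tag{7}$$

### C.2 Parts (a) and (b)

In both cases every ratio $L_l/L_r$ has all moments under every $P_j$. For (b) this follows from Hölder's inequality and the pairwise identity $\mathbb E_j[(L_j/L_l)^N]=\mathbb E_l[(L_j/L_l)^{N+1}]$.

Fix $j<k$ and numbers $u_l\in[0,1]$. For $0<\delta<1$, put

$$A=L_j+\delta\sum_{l<j}u_lL_l,\qquad B=L_{j+1}+\delta\sum_{l>j+1}u_lL_l .$$

Choose the weights so that $A_j=e^{-t/2}A$ and $B_j=e^{t/2}B$. For $l<j$ and any $N\ge1$,

$$|K(A_l,B_l)+(b-a)A_l|\le2A_l\,\mathbb 1(bA_l>aB_l)\le2A_l\Big(\frac{bA_l}{aB_l}\Big)^{N-1}.$$

Here $A_l\le\delta e^{-t/2}\sum_rL_r$ and $B_l\ge e^{-t/2}L_j$. As $\sigma_l(A_l)=0$, the $l$th term of (7) is $O(\delta^Ne^{-t/2})$. By symmetry, the terms with $l>j$ are $O(\delta^Ne^{t/2})$.

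The $j$th term of (7) is $G'(t)$, where $G(t)=\sigma_j\big(\sqrt{AB}\,\varphi(t+\log(B/A))\big)$. From $D\ge0$ and the bound on $\varphi$,

$$G'(t)\ge-\epsilon e^{|t|/2},\qquad|G(t)|\le Ce^{-|t|/2},\qquad\text{where }\epsilon=C_N\delta^N .$$

Take $\delta$ so small that $\epsilon<1$, and let $t_0=\log(1/\epsilon)$. For $|t|\le t_0$,

$$G(-t_0)-4\epsilon e^{t_0/2}\le G(t)\le G(t_0)+4\epsilon e^{t_0/2}.$$

It follows that $|G|\le C'\sqrt\epsilon$ on the whole line. The geometric mean of our two bounds on $|G|$ gives $\int|G|=O(\epsilon^{1/4})$. Since $N$ is arbitrary, for each real $y$,

$$\hat\varphi(y)\,\sigma_j\big(A^{1/2-iy}B^{1/2+iy}\big)=\int e^{-iyt}G(t)\,dt=O(\delta^N)\quad\text{for every }N.$$

The moment bounds allow a Taylor expansion in $\delta$, to any order, inside $\sigma_j$. If $\hat\varphi(y)\ne0$, all its coefficients vanish. These coefficients are polynomials in the $u_l$, and the binomial coefficients $\binom{1/2\pm iy}{N}$ are non-zero. Hence, for all non-negative integers $\nu_l$,

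$$\sigma_j\Big(\sqrt{L_jL_{j+1}}\,\Big(\frac{L_{j+1}}{L_j}\Big)^{iy}\prod_{l<j}\Big(\frac{L_l}{L_j}\Big)^{\nu_l}\prod_{l>j+1}\Big(\frac{L_l}{L_{j+1}}\Big)^{\nu_l}\Big)=0.\tag{8}$$

By continuity, (8) holds for every real $y$. It equates certain integrals under the finite measures $\sqrt{L_{j+1}/L_j}\,P_j$ and $\sqrt{L_j/L_{j+1}}\,P_{j+1}$. Equality of these measures on $\mathcal T_J$ is equivalent to (2) on $\mathcal T_J$.

*Part (a).* The ratios lie in a compact subset of $(0,\infty)^{k-1}$. The functions multiplying $\sqrt{L_jL_{j+1}}$ in (8) span a self-adjoint algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, the two measures agree on $\mathcal T_J$.

*Part (b).* Up to a term free of $\theta$, write $\log L(\theta)=Y^\top\chi(\theta)$, where $\chi$ lists the $d$ non-constant monomials up to the given degree. Fix $\theta_1,\theta_2$, and use (8) with $j=1$, $k=d+2$, $y=0$ and every $\nu_l=1$. The Laplace transforms of $Y$ under the two measures are finite and equal at

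$$\zeta=\sum_{l=3}^{d+2}\{\chi(\theta_l)-\chi(\theta_2)\}.$$

The partial derivatives of $\chi$ at points of the open set $\{\psi>\psi(\theta_2)\}$ span $\mathbb R^d$, because a non-constant polynomial is not locally constant. We can therefore choose $\theta_3,\dots,\theta_{d+2}$ at which the map to $\zeta$ has full rank. After a small perturbation they have distinct values of $\psi$.

Thus $\zeta$ ranges over an open set, and the two measures agree on $\sigma(Y)\supseteq\mathcal T$. This proves (2) whenever $\psi(\theta_1)\ne\psi(\theta_2)$, and so for all pairs.

### C.3 Part (d)

If $L$ is exact at level $1-\kappa$, apply $\Lambda_s$ to (7). Lemma 1 and Fubini's theorem give

$$\sum_{j=1}^{k-1}g(S_j)\,\sigma_j(L^s)=0.\tag{9}$$

By dominated convergence, (9) extends to all $s$ with $\operatorname{Re}s_j\ge0$ and $\sum s_j=1$. On this set $|\sigma_j(L^s)|\le2$.

Take $s$ real and positive, with the $2(k-1)$ numbers $\pm(S_j-\frac12)$ distinct. As a function of $c$, the left side of (9) is a real exponential sum with these exponents. Under (d) it has infinitely many real zeros. A non-trivial sum of this kind has only finitely many, so $\sigma_j(L^s)=\Psi_j(s)-\Psi_{j+1}(s)=0$ for each $j$. Now apply (U).

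### C.4 Part (c)

We show that the derivative of $\log L$ is the score of the model restricted to $\mathcal T$. Take a segment $\theta(t)$, $0\le t\le1$, along which $\psi$ increases strictly. Write $P_t$, $\mathbb E_t$ and $f_t$ for the corresponding objects, and put $\lambda_t=\log L(\theta(t))$. The map $t\mapsto f_t$ is continuously differentiable in $L^1(\mu)$.

Fix a countable dense set $\mathcal D\subset\Theta$ on which $\psi$ is injective. By Fubini's theorem, almost every $t\in(0,1)$ has two properties: $\psi(\theta(t))\notin\psi(\mathcal D)$, and the derivative $\dot\lambda_t$ exists $\mu$-almost everywhere. Fix such a $t$. Let

$$\xi=\prod_{d\in I}L(d)^{iy_d},\qquad\Delta=\lambda_{t+\varepsilon}-\lambda_t,$$

where $I\subset\mathcal D$ is finite and the real numbers $y_d$ sum to zero.

For small $\varepsilon>0$, the points $\theta(t)$ and $\theta(t+\varepsilon)$ are adjacent in $J=I\cup\{\theta(t),\theta(t+\varepsilon)\}$. For real $\omega$, use (9) with exponent $iy_d$ at $d$, exponent $-i\omega$ at $\theta(t)$, and exponent $1+i\omega$ at $\theta(t+\varepsilon)$. The term for the adjacent pair is $g(i(y_*-\omega))R(\omega)$, where $y_*$ is a fixed partial sum of the $y_d$ and

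$$R(\omega)=\mathbb E_t[\xi e^{(1+i\omega)\Delta}]-\mathbb E_{t+\varepsilon}[\xi e^{i\omega\Delta}].$$

The other partial sums $S_j$ do not depend on $\omega$ or $\varepsilon$, so the other terms of (9) are uniformly bounded. Since $|g(iu)|\ge\sinh(\pi|u|)\sinh(c/2)$ and $|R|\le2$, we obtain

$$|R(\omega)|\le Ce^{-\pi|\omega|},\quad\text{with }C\text{ independent of }\varepsilon.$$

For $\omega\ge1$, the pairwise statement gives

$$\big|R(0)-\tfrac12\{R(\omega)+R(-\omega)\}\big|\le2\,\mathbb E_t[e^\Delta(1-\cos\omega\Delta)]\le C\omega^2\,\mathbb E_t[(e^{\Delta/2}-1)^2].$$

It also shows that the last expectation is the squared Hellinger distance between the laws of $\Delta$ under $P_t$ and $P_{t+\varepsilon}$. That expectation is therefore at most $\|\sqrt{f_{t+\varepsilon}}-\sqrt{f_t}\|_2^2=O(\varepsilon^2)$. Choosing $\omega=\log(1/\varepsilon)$ yields $R(0)=O(\varepsilon^\pi+\varepsilon^2\log^2\varepsilon)$, so

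$$\frac{\mathbb E_{t+\varepsilon}\xi-\mathbb E_t\xi}{\varepsilon}=\mathbb E_t\Big[\xi\,\frac{e^\Delta-1}{\varepsilon}\Big]+o(1).$$

The variables $W_\varepsilon=(e^{\Delta/2}-1)/\varepsilon$ are bounded in $L^2(P_t)$ and converge almost surely to $\dot\lambda_t/2$. Hence $(e^\Delta-1)/\varepsilon=2W_\varepsilon+\varepsilon W_\varepsilon^2$ converges to $\dot\lambda_t$ in $L^1(P_t)$, and

$$\int\xi\,(\dot f_t-\dot\lambda_tf_t)\,d\mu=0 .$$

This holds for every $\xi$. By uniqueness of Fourier transforms, the finite signed measure $(\dot f_t-\dot\lambda_tf_t)\mu$ vanishes on each $\mathcal T_I$, and so on $\mathcal T$.

Finally, take $E\in\mathcal T$. Let $E_N\in\mathcal T$ be its intersection with the event that $t\mapsto\lambda_t$ is $N$-Lipschitz on $[0,1]$. The function $t\mapsto\int_{E_N}e^{\lambda_1-\lambda_t}f_t\,d\mu$ is Lipschitz, and for almost every $t$ its derivative is

$$\int_{E_N}e^{\lambda_1-\lambda_t}(\dot f_t-\dot\lambda_tf_t)\,d\mu=0 .$$

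Equating its values at $0$ and $1$ and letting $N\to\infty$ gives (2) for the endpoints of the segment. By convexity of $\Theta$, this covers all pairs with different values of $\psi$, and hence all pairs. ∎

## D Proof of Proposition 1

Let $\Theta$ be the union of three disjoint open intervals, numbered from left to right, with $P_\theta$ and $L$ constant on each. If the prior gives the intervals masses $w$, the coverage is exactly $1-\kappa+D(w)$, with $D$ as in (6).

Take $X=(X_1,X_3)\in\mathbb R^2$ and $(L_1,L_2,L_3)=(e^{X_1},1,e^{X_3})$. Let $\phi$ be the $\mathcal N(-\frac12,1)$ density, and let $\phi_0(x)=\pi^{-1/2}e^{-x^2}$. Expand $g(z)=\sum_\beta c_\beta e^{\beta z}$ over the four values $\beta=\pm c\pm i\pi$, and put $\rho(x)=\sum_\beta c_\beta\phi_0(x-\beta)$. Then $\rho$ is real, $|\rho|+\phi_0\le C\phi$, and

$$\int e^{zx}\phi_0(x)\,dx=e^{z^2/4},\qquad\int e^{zx}\rho(x)\,dx=g(z)e^{z^2/4}.$$

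For small $\epsilon>0$, define

$$f_2=\phi(x_1)\phi(x_3),\qquad f_1=e^{x_1}\{f_2-\epsilon\phi_0(x_1)\rho(x_3)\},\qquad f_3=e^{x_3}\{f_2+\epsilon\rho(x_1)\phi_0(x_3)\}.$$

These functions are positive, and they integrate to one because $g(0)=0$. Let $P_j$ have density $f_j$. With $\gamma(s)=\exp\{(s_1^2+s_3^2)/4\}$,

$$\Psi_1-\Psi_2=-\epsilon\, g(s_3)\gamma(s),\qquad\Psi_2-\Psi_3=-\epsilon\, g(s_1)\gamma(s).$$

These differences are not identically zero, so $L$ is not a true likelihood.

Since $g(0)=0$ and $g(1-z)=-g(z)$, any two of the $\Psi_j$ agree when the remaining coordinate of $s$ is zero. By (U), $L$ is pairwise true. Hence (7) holds, and $D$ vanishes whenever some $w_j=0$, so that $D^\circ=D$. By Lemma 1, $\Lambda_sD$ is a multiple of

$$g(s_1)(\Psi_1-\Psi_2)+g(1-s_3)(\Psi_2-\Psi_3)=0 .$$

When every $\operatorname{Re}s_j=1/3$, $\Lambda_sD$ is the Fourier transform, in $(\log w_1,\log w_2)$, of the continuous integrable function $(w_1w_2)^{-1/3}D(w_1,w_2,1)$. That function is therefore zero, and $D=0$ by homogeneity. ∎

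## E Proof of Theorem 3

We first show that every $F\in\mathcal F_\delta$ lies in a submodel. Let $dF=f\,dF_0$ and $\theta=\theta(F)$. The components of $\mathbf U(\cdot,\theta)$ have mean zero under $F$, so they and the constant $1$ are linearly independent. Hence there is a bounded $\mathbb R^p$-valued function $h$ with $\int h\,dF_0=0$ and $\int\mathbf U(\cdot,\theta)h^\top dF_0=I_p$. For $t$ near $\theta$, the densities

$$f_t=f-h^\top\Big\{\int\mathbf U(\cdot,t)h^\top dF_0\Big\}^{-1}\int\mathbf U(\cdot,t)f\,dF_0$$

form a submodel through $F$. In particular $\theta(\mathcal F_\delta)$ is open. By taking the union of two such submodels on disjoint neighbourhoods, we see that any two distributions with different targets lie in a common submodel.

Let $\theta\ne\theta'$, put $\Delta=\log\{L(\theta')/L(\theta)\}$, and let $Q_F$ be its law under $F$. By Theorem 1 or Theorem 2, $Q_{F'}=e^yQ_F$ whenever $\theta(F)=\theta$ and $\theta(F')=\theta'$. So $Q_F$ takes a single value $Q$ on the distributions with target $\theta$, and the value $Q'=e^yQ$ on those with target $\theta'$.

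For a Borel set $E$ and any bounded $f$, not necessarily positive, define

$$\Pi(f)=\int P(\Delta\in E\mid z_1,\dots,z_n)\prod_{r=1}^nf(z_r)\,dF_0(z_r).$$

By the span condition and the Hahn–Banach theorem, there is a bounded $f^*$ with

$$\int f^*dF_0=1,\qquad\int\mathbf U(\cdot,\theta)f^*dF_0=\int\mathbf U(\cdot,\theta')f^*dF_0=0 .$$

Let $f$ be the density of a member of $\mathcal F_\delta$ with target $\theta$. For small $t$, so is $f+t(f^*-f)$. The polynomial $t\mapsto\Pi(f+t(f^*-f))$ therefore equals $Q(E)$ near zero, and hence everywhere. Thus $\Pi(f^*)=Q(E)$.

The same argument at $\theta'$ gives $\Pi(f^*)=Q'(E)$. Hence $Q=e^yQ$, and $\Delta=0$ almost surely. ∎

## F Proof of Theorem 4

*Part (i).* Let $\theta=\theta(F)=\theta(F')$. Let $F''_n$ be the point with target $\theta+1/\sqrt n$ on the submodel through $F'$ given by Assumption 2. Put $\Delta_n=\log\{L_n(\theta+1/\sqrt n)/L_n(\theta)\}$.

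Along a subsequence, the laws of $\Delta_n$ under $F$, $F'$ and $F_n''$ converge weakly on $[-\infty,\infty]$, say to $Q$, $Q'$ and $Q''$. By (3), $Q=\mathcal N(-1/(2v),\tau^2)$.

Each of the pairs $(F,F_n'')$ and $(F',F_n'')$ lies in a common submodel. By (6) and asymptotic conservativeness, (4) holds for the corresponding laws of $\Delta_n$, up to an error that tends to zero for each fixed $t$. The integrands in (4) are continuous on $[-\infty,\infty]$, so (4) holds for both $(Q,Q'')$ and $(Q',Q'')$. Lemma 2 gives $e^yQ=Q''=e^yQ'$ on $\mathbb R$. Since $Q(\mathbb R)=1$, we have $Q'=Q$.

We use two consequences of differentiability in quadratic mean (van der Vaart, 1998, Theorem 7.2, Example 6.5 and Theorem 15.4). First, the $n$-fold product of $F_n''$ is contiguous to that of $F'$. Second, for any tests between these products, the sum of the two error probabilities has lower limit at least $2\Phi(-1/\{2\sqrt{V(F')}\})$, where $\Phi$ is the standard normal distribution function.

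Contiguity gives $Q''(\mathbb R)=1$, so $\int e^y\,dQ=1$ and $\tau^2=1/v$. Hence $Q'=\mathcal N(-1/(2v),1/v)$ and $Q''=\mathcal N(1/(2v),1/v)$. Along the subsequence, the error probabilities of the test $\Delta_n>0$ have sum tending to $2\Phi(-1/(2\sqrt v))$. It follows that $v\ge V(F')$, and $F'$ was arbitrary.

*Part (ii).* We add noise to obtain calibration, in the spirit of Fearnhead and Prangle (2012). Let $W$ be an independent standard normal variable, and put

$$T_n=\hat\theta_n+n^{-1/2}\{v(\hat\theta_n)-\hat V_n\}_+^{1/2}\,W .$$

Let $L_n(\theta)$ be the $\mathcal N(\theta,v(\theta)/n)$ density evaluated at $T_n$.

Take any sequence $F_n$, with targets $\theta_n$. Pass to a subsequence along which $V(F_n)\to V_0$ and $v(\theta_n)\to v_0>V_0$. Given the sample, $\sqrt n(T_n-\theta_n)$ is normal. Its conditional mean converges in law to $\mathcal N(0,V_0)$, and its conditional variance converges in probability to $v_0-V_0>0$.

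Non-degenerate normal laws are continuous in total variation in their parameters. By Skorokhod's representation, the law of $\sqrt n(T_n-\theta_n)$ therefore converges in total variation to $\mathcal N(0,v_0)$. As the sequence was arbitrary, the total variation distance between the law of $T_n$ under $F$ and $\mathcal N(\theta(F),v(\theta(F))/n)$ tends to zero uniformly in $F$.

Under these normal laws, $L_n$ is the correct likelihood and coverage is exact. Covering is an event determined by $(\theta,T_n)$, so the actual coverage error is at most the supremum of that distance.

Finally, with $v=v(\theta)$, the left side of (3) equals $h\sqrt n(T_n-\theta)/v-h^2/(2v)+o_P(1)$. The limiting variance is thus $v(\theta)$. ∎

## G Proof of Proposition 2

Fix $0<\gamma<\kappa/2$, an integer $N$, and $0<\rho<1$. For $j\le N$, put $\theta_j=-\rho^j$ and $w_j=\gamma(1-\gamma)^{j-1}$. Put $\theta_{N+1}=0$ and $w_{N+1}=(1-\gamma)^N$. On disjoint neighbourhoods of the points $\theta_j$, take the submodel $F_\theta=\mathcal N(\theta,\rho^{2j-1})$. By Section C.1, it is enough to bound the coverage in the limit where the prior shrinks to these points. In that limit, $H\le A_j/M$ at $\theta_j$.

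Fix $j\le N$ and let $\rho\to0$. The standardized distance $|\theta_l-\theta_j|/\rho^{j-1/2}$ tends to infinity for $l<j$ and to zero for $l>j$. Under $F_{\theta_j}$, the ratio $L_l/L_j$ therefore tends in probability to $0$ for $l<j$ and to $1$ for $l>j$. Hence

$$\frac{A_j}{M}\longrightarrow\frac{w_j}{\sum_{l\ge j}w_l}=\gamma<\frac\kappa2$$

in probability, and the probability of covering at $\theta_j$ tends to zero. The upper limit of the coverage is at most $w_{N+1}=(1-\gamma)^N$, which tends to zero as $N\to\infty$. ∎
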